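# The optimal error of max-consensus tracking of the number of nodes in slowly changing networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Anonymous sensors can estimate their number by running consensus on random data. We ask how accurately they can follow this number when a fraction at most $\rho$ of them joins or silently leaves between consecutive epochs. The bound $\rho$ is known, the changes are fixed in advance but otherwise arbitrary, and consensus completes within each epoch. With $M$ max-consensus runs per epoch, we prove that the smallest worst-case steady-state relative mean square error for the inverse size is

$$\Big(\frac{3}{\pi^2}+o(1)\Big)\frac{\rho}{M}\,\ln^2\min\Big\{\frac1\rho,\sqrt{\frac M\rho}\Big\}$$

as $\rho\to0$, uniformly in $M$. An anonymous scheme with a fixed schedule attains this value, and neither identifiers nor adaptivity improve it. The two usual designs, storing the data and regenerating them, have errors $\Omega(1/M)$ and, for $M\le\rho^{-2}$, $\Omega((\rho/M)^{2/3})$. Up to constant factors, the same formula with $B$ in place of $M$ gives the optimum over all order- and duplicate-insensitive consensus functions on $B$ bits. Average consensus on Gaussian data and one indicator avoids the logarithms, which reverses the static ranking of these two strategies.

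**Index Terms**—sensor networks, size estimation, open networks, consensus algorithms, quantization, minimax estimation

## I. INTRODUCTION

The number of active sensors in a network changes as devices are added, move away or fail. An estimate used for maintenance must follow these changes, although a failing sensor sends no notice and its neighbors may be unable to recognize it.

Varagnolo, Pillonetto and Schenato [1], [2] estimate a constant size in three steps: generate random data, compute a consensus function, and apply an estimator. With $M$ scalars, their relative mean square error is $1/M$ for the maximum and $2/M$ for the average of Gaussian data. (Size estimation from extrema also appears in [3].) They pose the problem of optimizing the three steps jointly. As further directions, [1] names quantization, and the tradeoff between speed and accuracy when the network changes.

For changing networks, the authors of [4] regenerate the data in every epoch and regularize the resulting estimates. In [5] each sensor keeps its data, and a dynamic consensus protocol follows the maximum. Bitwise maxima for a constant size are studied in [6], and recovery of a coarse size estimate in population protocols in [7]. To our knowledge, the best accuracy achievable under continuing arrivals and departures has not been determined.

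Several ideas that we use come from other areas. Partial reuse of a sample over time is classical in surveys [8], and comparing extrema of common random data measures the distance between two sets [9]. Closest to our construction are the difference estimators of Woodruff and Zhou [10], who add estimates of increments at many scales to save memory in data streams. Viewing an estimator built from differences as an electrical flow is also standard [11].

Here we solve the joint design problem asymptotically, for a small known churn rate $\rho$.

- For max consensus we find the minimax error with its leading constant (Theorem 2). The lower bound shows that the squared logarithm lost by a multiscale construction is unavoidable, even for adaptive schemes with identifiers.
- For arbitrary order- and duplicate-insensitive consensus functions on $B$ bits, we find the minimax error up to absolute constants (Theorem 3).
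- We show that the squared logarithm is absent for average consensus (Proposition 1), and that on changing directed graphs no $B$-bit broadcast protocol has error below order $\rho/B$ (Proposition 4).

Sec. II states the problem and examines the two usual designs. Secs. III and IV treat the average and the maximum, Sec. V treats other consensus functions, and Sec. VI concludes. Proofs are in the Appendix.

## II. DISTRIBUTED TRACKING OF THE NUMBER OF SENSORS

### A. Problem formulation

In epoch $t=1,2,\dots$ the active sensors form a finite nonempty set $A_t$. Put $S_t=|A_t|$ and $\theta_t=1/S_t$. A history $(A_t)$ is *admissible* if

$$|A_t\triangle A_{t+1}|\le\rho\,|A_t\cup A_{t+1}|\qquad\text{for all }t, \tag{1}$$

where $0<\rho<1$. Sensors may leave and return. The history does not depend on the random data of the sensors.

The communication graph may change between epochs. We assume only that consensus is reached within each epoch. Sensors know $\rho$ and $t$, but no bound on $S_t$. In every epoch a *scheme* performs three steps:

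1. each active sensor $i$ generates data $y_{i,t}$ using its random seed;
2. the network computes $f_t=F(y_{i,t}:i\in A_t)$;
3. the estimate is $\hat\theta_t=\Psi_t(f_1,\dots,f_t)$.

A scheme is *oblivious* if the seeds are i.i.d. and $y_{i,t}$ is a common function of $t$ and of the seed of $i$. In a general, *adaptive*, scheme the data may also depend on a unique identifier, shared randomness, the sensor's own activity record, and all earlier consensus values.

Past consensus values are regarded as public, and passing them to a newcomer is not charged. Oblivious schemes do not need them to generate data.

Following [1], we estimate the inverse size. The performance index is the worst-case steady-state relative error

$$J:=\sup_{n}\ \limsup_{t\to\infty}\ \sup_{\substack{(A_s)\text{ admissible}\\ S_s\le n\ \forall s}}\ \mathbb E\big[(S_t\hat\theta_t-1)^2\big]. \tag{2}$$

We write

$$L=L(\rho,M):=\ln\min\{1/\rho,\sqrt{M/\rho}\}. \tag{3}$$

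Thus $\frac12\ln(1/\rho)\le L\le\ln(1/\rho)$. Unless stated otherwise, asymptotic notation refers to $\rho\to0$ and is uniform in $M\ge1$ and in the history.

A *draw* assigns an independent $\mathcal U[0,1]$ value to each sensor. A *run* of that draw computes the maximum over the active sensors, and we record $Z=-\ln(\text{maximum})$. For a run in epoch $t$, the variable $Z$ is exponential with mean $\theta_t$.

### B. Motivating example 1: stored data + maximum

Suppose the same $M$ independent draws are run in every epoch. On a constant history, all the observations amount to $M$ exponential variables.

Two sizes with relative difference $\delta\le1/2$ give Kullback–Leibler divergence $O(M\delta^2)$. Taking $\delta$ of order $M^{-1/2}$, Le Cam's two-point bound [12, Ch. 2] gives, for every estimator,

$$J=\Omega(1/M).$$

The error does not benefit from a small $\rho$.

### C. Motivating example 2: regenerated data + maximum

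Suppose instead that every run uses a new draw, and that $M\le\rho^{-2}$. Compare a large constant network with one that shrinks at rate about $\rho/2$ during the last $\tau=\lceil(\rho^2M)^{-1/3}\rceil$ epochs.

The divergence is $O(M\rho^2\tau^3)=O(1)$, while the final sizes have relative difference of order $\rho\tau$. Hence, for every estimator,

$$J=\Omega\big((\rho/M)^{2/3}\big).$$

### D. Discussion on the motivating examples

New draws measure the size, while repeated draws measure its changes. Let one draw be run on sets $A$ and $A'$, with results $Z$ and $Z'$. The owner of the largest value in $A\cup A'$ is uniformly distributed, so

$$\mathbb P(Z>Z')=1-\frac{|A|}{|A\cup A'|},\qquad \mathbb P(Z<Z')=1-\frac{|A'|}{|A\cup A'|}.$$

Consequently

$$\frac{\mathbb P(Z>Z')}{|A|}-\frac{\mathbb P(Z<Z')}{|A'|}=\frac1{|A|}-\frac1{|A'|}. \tag{4}$$

This suggests the following heuristic. Two runs $\ell$ epochs apart differ with probability $O(\rho\ell)$. If the budget is shared among about $L$ time scales, then about $M\ell/L$ recent comparisons are available at scale $\ell$. Each scale contributes variance $\rho L/M$, for a total of $\rho L^2/M$. Sec. IV shows that this is the true optimum.

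## III. SPECIAL CASE: $F$ = AVERAGE

Let $M\ge3$ and $m=\lfloor(M-1)/2\rfloor$. In epoch $t$ each active sensor generates a new vector $g_{i,t}\sim\mathcal N(0,I_m)$. The network computes three averages over $A_t$:

- $f_t$, the average of $g_{i,t}$;
- $f'_t$, the average of $g_{i,t-1}\mathbf 1\{i\in A_{t-1}\}$;
- $\alpha_t$, the average of $\mathbf 1\{i\in A_{t-1}\}$.

Start from $\hat\theta_1=\|f_1\|^2/m$ and set

$$\hat\theta_t=(1-\rho)\,\alpha_t\Big(\hat\theta_{t-1}+\frac1m\Big\|\frac{f'_t}{\alpha_t}-f_{t-1}\Big\|^2\Big)+\frac\rho m\|f_t\|^2. \tag{5}$$

**Proposition 1.** *For $M\ge3$, scheme (5) uses at most $M$ exact scalar averages per epoch, is unbiased on every admissible history, and satisfies $J\le16\rho/M$.*

We do not claim that (5) is optimal among averaging schemes: exact averages of Bernoulli data carry additional arithmetic information [2]. Its role is to provide a comparison with the maximum.

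## IV. SPECIAL CASE: $F$ = MAXIMUM

Let $J^*_{\max}(\rho,M)$ be the infimum of (2) over all adaptive schemes that compute $M$ maxima of real numbers per epoch. The maxima may be computed in sequence, with data depending on the preceding results. This class includes minimum and range consensus, bitwise maxima, and the $M$ largest values of a draw.

**Theorem 2.** *As $\rho\to0$, uniformly in $M\ge1$,*

$$J^*_{\max}(\rho,M)=\Big(\frac3{\pi^2}+o(1)\Big)\frac{\rho L^2}{M}. \tag{6}$$

*The oblivious scheme described below attains (6).*

For a constant size, the maximum has half the error of the Gaussian average [1]. Under slow churn, with $M\ge3$, every max-consensus scheme is worse than (5) by a factor $\Omega(\ln^2(1/\rho))$.

### A. Generation of the data

Set

$$r=\lceil L^{1/4}\rceil,\quad b=\big\lceil(\rho M)^{-1/2}L^{-1/4}\big\rceil,\quad K=\Big\lfloor\frac1{\rho bL}\Big\rfloor,\quad N=bM.$$

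Since $L^{-1/4}e^{-L}\le\rho b\le2e^{-L}$, these parameters satisfy

$$\ln K=(1+o(1))L,\qquad K/N\le L^{-1/2},\qquad \rho(b-1)\le L^{-1/4}\sqrt{\rho/M}. \tag{7}$$

Group the epochs into *blocks* of length $b$, so that a block offers $N$ runs. With $H_K=\sum_{\ell\le K}1/\ell$, define

$$N_0=\lceil N/r\rceil,\qquad N_1=N-N_0-(r+1)K,\qquad n_\ell=\Big\lceil\frac{N_1}{(r+1)\ell H_K}\Big\rceil.$$

By (7), $N_1=(1-o(1))N$. In every block:

1. run $N_0$ new draws, which are never used again;
2. for each $1\le\ell<K$, open $n_\ell$ new draws *of lag $\ell$*. Each is run in this block and again $\ell,2\ell,\dots,r\ell$ blocks later.

A block needs at most $N_0+\sum_\ell(r+1)n_\ell\le N$ runs, which are assigned to its epochs in any fixed order. After an initial transient, two blocks at distance $\ell$ contain consecutive runs of exactly $rn_\ell$ draws. We say that these draws *link* the two blocks.

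### B. The estimator

At epoch $t$, number the last $K$ completed blocks backwards, so that block $1$ is the most recent. Let $V_j$ be the mean of $Z$ over the $N_0$ single-use draws of block $j$.

For $j<k$, consider the draws linking blocks $j$ and $k$. Let $P^+_{jk}$ be the fraction of them whose $Z$ is larger in block $j$ than in block $k$, and $P^-_{jk}$ the fraction for which it is smaller.

For $0<u<v$, put

$$G(u,v)=\frac{\ln(v/u)}{(v-u)^2}\,\mathbf 1\{v\ge(1+1/L)u\},\qquad \gamma=\int_0^1\!\!\int_1^\infty G\,dv\,du.$$

For integers $1\le j<k$, define

$$c_{jk}=\frac1\gamma\int_{j-1}^{j}\int_{k-1}^{k}G\,dv\,du,\qquad\text{and}\qquad a_j=\sum_{k>K}c_{jk}\quad(j\le K).$$

The estimate is

$$\hat\theta_t=\sum_{j\le K}a_jV_j+\sum_{j<k\le K}c_{jk}\big(P^+_{jk}V_j-P^-_{jk}V_k\big). \tag{8}$$

The first sum estimates a past average of the inverse size. By (4), the second sum carries that average forward to the present.

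Only the last $O(1/(\rho L))$ epochs enter (8). All but a fraction $O(1/L)$ of the active sensors have therefore observed every value that it needs.

## V. DISCUSSION FOR DIFFERENT $F$: MERGES AND QUANTIZATION

### A. Order- and duplicate-insensitive consensus

Max consensus tolerates reordered and duplicated messages because the maximum is associative, commutative and idempotent. Call any operation $\vee$ with these three properties a *merge*, and consider $f_t=\bigvee_{i\in A_t}y_{i,t}$. These consensus functions correspond to the order- and duplicate-insensitive synopses of [13].

A merge has *breadth* at most $M$ if the merge of any finite nonempty collection equals the merge of at most $M$ of its members. It is a *$B$-bit merge* if its domain has at most $2^B$ elements. An adaptive scheme may choose the merge of each epoch from the earlier consensus values.

**Theorem 3.**

*(a) Let $\rho\to0$ with $\ln M=o(\ln(1/\rho))$. The infimum of $J$ over adaptive schemes using one merge of breadth at most $M$ per epoch is $(3/\pi^2+o(1))\rho L^2/M$.*

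*(b) For all sufficiently small $\rho$ and all $B\ge1$, the infimum of $J$ over adaptive schemes using one $B$-bit merge per epoch is*

$$\Theta\Big(\frac\rho B\,L(\rho,B)^2\Big),$$

*with absolute constants. An anonymous adaptive scheme using bitwise minima attains this order.*

### B. Arbitrary broadcast protocols

Now drop the restriction to consensus functions. In each epoch, sensors communicate in synchronous rounds over a strongly connected directed graph. Each sensor broadcasts $B$ bits in total, in prescribed slots, and learns about the graph only through the messages it receives.

In (2), take the supremum also over graph sequences fixed in advance, and over the permanently active sensor that reports the estimate.

**Proposition 4.** *Every such protocol has $J=\Omega(\rho/B)$, even if all the graphs have diameter at most two.*

On these graphs a $B$-bit merge costs $2B$ broadcast bits per sensor. General protocols can therefore improve on the error in Theorem 3(b) by at most the squared logarithm.

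## VI. CONCLUSIONS

Under slow churn, the best use of max consensus is to repeat random data at many lags, giving lag $\ell$ a share of the runs proportional to $1/\ell$. We determined the resulting error and proved it asymptotically minimax. Its order is also optimal among all quantized order- and duplicate-insensitive consensus functions.

The constant in (6) is asymptotic, and our remainder terms decay slowly. We have not treated an unknown $\rho$, or departures that depend on the random data. It also remains open whether arbitrary broadcast protocols can remove the squared logarithm.

## APPENDIX

We will use twice the integral

$$\int_0^\infty\ln^2(1+1/x)\,dx=\int_0^\infty\frac{s^2e^s}{(e^s-1)^2}\,ds=\frac{\pi^2}3. \tag{9}$$

### A. Proof of Proposition 1

Let $C_t=|A_{t-1}\cap A_t|$. By (1), $C_t\ge(1-\rho)S_{t-1}>0$, and $\alpha_t=C_t/S_t$.

The vector $f'_t/\alpha_t$ is the mean of $g_{i,t-1}$ over $A_{t-1}\cap A_t$. Thus $f'_t/\alpha_t-f_{t-1}$ is centered Gaussian with covariance $(1/C_t-1/S_{t-1})I_m$, and is uncorrelated with $f_{t-1}$. The three random terms in (5) are therefore independent, and induction gives $\mathbb E\hat\theta_t=\theta_t$.

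The relative variance $R_t=S_t^2\operatorname{var}\hat\theta_t$ satisfies $R_1=2/m$ and

$$R_t=(1-\rho)^2\Big[\frac{C_t^2}{S_{t-1}^2}R_{t-1}+\frac2m\Big(1-\frac{C_t}{S_{t-1}}\Big)^2\Big]+\frac{2\rho^2}m\le(1-\rho)R_{t-1}+\frac{4\rho^2}m.$$

Hence $J\le4\rho/m\le16\rho/M$. $\square$

### B. Proof of the upper bound in Theorem 2

**Lemma 5.** *The weights $c_{j,j+\ell}$ are nonincreasing in $j$. For all real $x_1,\dots,x_K$,*

$$\sum_{j\le K}a_jx_j+\sum_{j<k\le K}c_{jk}(x_j-x_k)=x_1. \tag{10}$$

*Moreover, $E_\ell:=\sum_{j\ge1}c_{j,j+\ell}^2=O(\ell^{-3})$, and*

$$\sum_{j<k\le K}c_{jk}=O(L\ln L),\qquad \sum_{j\le K}a_j^2=O(1/K),\qquad \sum_{\ell<K}\ell(\ell+1)E_\ell\le\Big(\frac3{\pi^2}+o(1)\Big)L. \tag{11}$$

*Proof.* Monotonicity follows from $G(u+1,v+1)\le G(u,v)$. Substituting $v=ue^s$ gives

$$\gamma=\int_{\ln(1+1/L)}^\infty \frac{s^2e^s}{(e^s-1)^{2}}\,ds,$$

which tends to $\pi^2/3$ by (9).

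Since $G$ is homogeneous of degree $-2$, we have $\sum_{j\le z<k}c_{jk}=1$ for every integer $z\ge1$. Put $x_k=0$ for $k>K$ and expand $x_j-x_k=\sum_{j\le z<k}(x_z-x_{z+1})$. This proves (10). In particular, $\sum_ja_j=1$.

The first sum in (11) is at most

$$\frac{\ln K}\gamma\int_0^{L/(L+1)}\frac{\ln(1/z)}{(1-z)^2}\,dz=O(L\ln L).$$

By Cauchy–Schwarz and scaling,

$$\sum_ja_j^2\le\frac1{\gamma^2K}\int_0^1\Big(\int_1^\infty G(z,v)\,dv\Big)^2dz.$$

The inner integral is at most $\frac{\ln(1/z)}{1-z}+\frac1z\ln\frac1{1-z}$, which is square integrable on $(0,1)$.

For $\ell\ge2$,

$$c_{j,j+\ell}\le\frac1{\gamma(\ell-1)^2}\int_{j-1}^j\ln\Big(1+\frac{\ell+1}u\Big)du.$$

Cauchy–Schwarz and (9) then give

$$E_\ell\le\frac{\pi^2}{3\gamma^2}\,\frac{\ell+1}{(\ell-1)^4}.$$

For $\ell=1$, we have $c_{12}\le1$, and $G\le1/(u(v-u))$ gives $c_{j,j+1}=O(1/j)$ for $j\ge2$. So $E_1=O(1)$. The last sum in (11) is thus at most $\frac{\pi^2}{3\gamma^2}H_K+O(1)$, and (7) completes the proof. $\square$

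Fix an admissible history and an epoch $t$ after the transient, and write $\theta=\theta_t$. Let $U$ and $I$ be the union and the intersection of the active sets over the last $(K+1)b$ epochs. For epochs $s,s'$ in this window, (1) gives

$$|A_s\triangle A_{s'}|\le\rho|s-s'|\,|U|,\qquad |U\setminus I|\le\varepsilon|U|,\qquad\varepsilon:=2/L. \tag{12}$$

Hence $|\theta_s-\theta_{s'}|=O(\rho|s-s'|\theta)$. For two runs $\ell$ blocks apart, the symmetric difference has size at most $p_\ell|U|$, where $p_\ell:=\rho b(\ell+1)$. Their results differ with probability $O(p_\ell)$.

*Step 1: bias.* Let $x_j$ be the inverse size in the last epoch of block $j$, and put $\beta=\rho(b-1)$. Every inverse size in block $j$, and hence also $\mathbb EV_j$, equals $x_j+O(\beta\theta)$. Likewise $x_1=\theta+O(\beta\theta)$.

The vector $V=(V_j)$ is independent of the linking draws, so (4) gives

$$\mathbb E\big[P^+_{jk}V_j-P^-_{jk}V_k\big]=x_j-x_k+O(\beta\theta).$$

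By (10) and (11), the relative bias is $O(\beta L\ln L)$. By (7), its square is $O(L^{3/2}(\ln L)^2\rho/M)=o(\rho L^2/M)$.

*Step 2: variance due to the single-use draws.* We have $\mathbb E[\hat\theta_t\mid V]=\sum_jw_jV_j$ for deterministic weights $w_j$. By the triangle inequality,

$$\|w-a\|_2=O\Big(\sum_{\ell<K}p_\ell\sqrt{E_\ell}\Big)=O(\rho b\sqrt K)=O(K^{-1/2}).$$

The $V_j$ are independent, with variance $O(\theta^2/N_0)$. Therefore

$$\theta^{-2}\operatorname{var}\mathbb E[\hat\theta_t\mid V]=O\Big(\frac1{KN_0}\Big)=O\Big(\frac{\rho L^{5/4}}M\Big).$$

*Step 3: one repeated draw.* A draw of lag $\ell$ contributes $T/(rn_\ell)$ to (8), where

$$T=\sum_e c_e\sigma_eV_{(e)}.$$

Here $e=(j,j+\ell)$ ranges over at most $r$ consecutive pairs linked by the draw. The variable $\sigma_e\in\{-1,0,1\}$ is the sign of the newer $Z$ minus the older one. The factor $V_{(e)}$ is $V_j$ if $\sigma_e=1$, and $V_{j+\ell}$ otherwise. We claim that

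$$\mathbb ET^2\le(1+o(1))\,\theta^2p_\ell\sum_ec_e^2. \tag{13}$$

Consider first $T_0=\sum_ec_e\sigma_e$. Let $D_e$ be the symmetric difference of the two active sets compared by $e$. Rank the sensors of $U$ by decreasing value in the draw, and let $i^*$ be the first. There are three cases.

- *The sensor $i^*$ lies in $I$.* Then $T_0=0$.

- *The sensor $i^*$ lies outside $I$, and the second sensor lies in $I$.* Then $Z$ takes one of two values, according to whether $i^*$ is active. The nonzero $\sigma_e$ alternate in sign, and they occur exactly when $i^*\in D_e$. As the weights are monotone, $T_0^2\le\sum_ec_e^2\mathbf 1\{i^*\in D_e\}$. Since $i^*$ is uniform on $U$, this case contributes at most $p_\ell\sum_ec_e^2$ to $\mathbb ET_0^2$.

- *The first two sensors lie outside $I$.* We use $T_0^2\le r\sum_ec_e^2\sigma_e^2$. If $\sigma_e\neq0$, then some sensor of $D_e$ and some other sensor of $U\setminus I$ both precede all of $I$. For a given pair, this has probability $2/((|I|+1)(|I|+2))$. By (12) and a union bound, this case contributes $O(r\varepsilon)\,p_\ell\sum_ec_e^2$.

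Since $r\varepsilon\to0$, we obtain $\mathbb ET_0^2\le(1+o(1))p_\ell\sum_ec_e^2$.

Next, $\mathbb E(V_j-\theta)^2=O(\theta^2(1/N_0+\varepsilon^2))$. Independence and Cauchy–Schwarz give

$$\mathbb E(T-\theta T_0)^2=O\big(r/N_0+r\varepsilon^2\big)\,\theta^2p_\ell\sum_ec_e^2.$$

The first factor tends to zero, and (13) follows.

*Step 4: summation.* Given $V$, different draws contribute independently. Each pair of blocks at distance $\ell$ occurs in $rn_\ell$ draws. By (13) and (11),

$$\frac{\mathbb E\operatorname{var}(\hat\theta_t\mid V)}{\theta^2}\le(1+o(1))\sum_{\ell<K}\frac{p_\ell E_\ell}{rn_\ell}\le(1+o(1))\frac{\rho H_K}M\sum_{\ell<K}\ell(\ell+1)E_\ell\le\Big(\frac3{\pi^2}+o(1)\Big)\frac{\rho L^2}M.$$

The terms from Steps 1 and 2 are of smaller order. $\square$

### C. Proof of the lower bounds in Theorems 2 and 3

We reduce every scheme to one that checks individual sensors, and then bound the information in one check. The parameters $b$ and $K$ are chosen anew in this part.

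*A random history.* Let $L\ge3$ and $0<\eta\le1/2$. Let $b\ge1$ and $K\ge8$ be integers with $\rho bK\le\eta$.

Keep the same $n$ sensors active until an epoch $t_0$, and measure time from $t_0$. Divide the next $Kb$ epochs into $K$ blocks, now numbered forwards. In each epoch of block $j$, each remaining sensor independently stays with probability $e^{-h_j}$ and otherwise leaves forever. After block $K$ nothing changes.

The rates $h_1,\dots,h_K$ are independent. Each has the squared-cosine density on

$$[h_-,h_+]=[(1-2/L)\rho,\ (1-1/L)\rho].$$

This density vanishes at the endpoints and has Fisher information $4\pi^2L^2/\rho^2$.

Consider an observer who knows all identifiers and all randomness of the scheme. An *inspection* asks whether one chosen sensor is active in the current epoch. Sensors found absent are not inspected again.

Suppose that the chosen sensor was last found active at time $s'$, with $s'=0$ if it was never inspected. Given $h$ and all earlier observations, an inspection at time $s$ *succeeds*, that is, finds it active, with probability

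$$e^{-\Lambda}\ge e^{-\eta},\qquad \Lambda=\sum_{s'<u\le s}h_{\lceil u/b\rceil}. \tag{14}$$

This follows from the independence of the sensors and the Markov property of their lifetimes.

**Lemma 6.** *Suppose that, for all $n$ and $t_0$, the observer can reproduce the consensus values of a scheme, epoch by epoch, using a bounded number of inspections. Suppose also that, for every $h$, their expected number is at most $\mu$ per epoch. Then*

$$J\ge(1-\eta)^2(\ln K-2)^2\Big(\frac{\pi^2\mu}{3h_-}+\frac{4\pi^2L^2}{\rho^2b^2}\Big)^{-1}. \tag{15}$$

*Proof.* Put $\psi_k(h)=\exp(b\sum_{j\le k}h_j)\in[1,2]$. Let $X_k$ be $n\hat\theta_{kb}$ clipped to $[1,2]$, and let $R=\max_k\mathbb E(X_k-\psi_k)^2$.

Since $h_+<\rho$, the law of large numbers shows that the history is admissible with probability tending to one as $n\to\infty$. It also shows that $n/S_{kb}-\psi_k\to0$ in probability. Both statements are uniform in $t_0$. On admissible histories, $1\le n/S_{kb}\le(1-\eta)^{-1}\le2$. Consequently

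$$\limsup_{n\to\infty}\ \limsup_{t_0\to\infty}R\le(1-\eta)^{-2}J. \tag{16}$$

We use the van Trees inequality [14] in a direction $v\in\mathbb R^K$:

$$\mathbb E(X_k-\psi_k)^2\ \Big(\mathbb E(\partial_v\ln p_k)^2+\mathbb E(\partial_v\ln\nu)^2\Big)\ge(\mathbb E\,\partial_v\psi_k)^2. \tag{17}$$

Here $\nu$ is the prior density of $h$, and $p_k$ is the likelihood of the inspections up to time $kb$, given the randomness of the scheme. This likelihood is a finite product of smooth Bernoulli factors, so (17) follows from integration by parts and Cauchy–Schwarz.

For target $k$, choose

$$v^{(k)}_j=\frac{\mathbf 1\{j\le k\}}{k-j+2}.$$

Then $\|v^{(k)}\|_2\le1$, so the prior term in (17) is at most $4\pi^2L^2/\rho^2$. Also $\partial_{v^{(k)}}\psi_k\ge b(\ln k-1)$, and the average of this bound over $k\le K$ is at least $b(\ln K-2)$.

Let $\mathcal I_k$ be the likelihood term in (17). The scores of successive inspections are martingale differences. Thus $\mathcal I_k$ is the expected sum, over the inspections with $s'<s\le kb$, of

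$$\frac{(\partial_{v^{(k)}}\Lambda)^2}{e^\Lambda-1}\le\frac{(\partial_{v^{(k)}}\Lambda)^2}{h_-(s-s')}.$$

Inspections with $s'=s$ contribute nothing.

Fix one inspection and put $\lambda=(s-s')/b$. For $kb\ge s$,

$$0\le\partial_{v^{(k)}}\Lambda\le\int_{s'}^s\frac{dz}{k+1-z/b}=b\ln\Big(1+\frac\lambda{k+1-s/b}\Big).$$

As $k$ varies, the numbers $k+1-s/b$ are at least $1$ and are spaced by $1$. By (9),

$$\sum_{k:\,kb\ge s}\frac{(\partial_{v^{(k)}}\Lambda)^2}{h_-(s-s')}\le\frac{b}{h_-\lambda}\int_0^\infty\ln^2(1+\lambda/x)\,dx=\frac{\pi^2b}{3h_-}. \tag{18}$$

The right side does not depend on which sensor is inspected, or on when it was last seen. This is why adaptivity cannot help.

The expected total number of inspections is at most $\mu Kb$, so $K^{-1}\sum_k\mathcal I_k\le\pi^2\mu b^2/(3h_-)$. Averaging (17) over $k$ and applying Jensen's inequality gives

$$R\Big(\frac{\pi^2\mu b^2}{3h_-}+\frac{4\pi^2L^2}{\rho^2}\Big)\ge b^2(\ln K-2)^2.$$

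Together with (16), this proves (15). $\square$

We apply the lemma with

$$b=\lceil L^2/\sqrt{\rho M}\rceil,\qquad K=\lfloor\eta/(\rho b)\rfloor.$$

Then $e^{-L}\le\rho b\le2L^2e^{-L}$, and the prior term $4\pi^2L^2/(\rho^2b^2)$ is $O(M/(\rho L^2))$. If $\eta\to0$, $\ln(1/\eta)=o(L)$ and $\mu\ge M$, then (15) becomes

$$J\ge\Big(\frac3{\pi^2}-o(1)\Big)\frac{\rho L^2}\mu. \tag{19}$$

It remains to reproduce the consensus values. Let $Q$ be the set of sensors not yet found absent. An active sensor has been active since the beginning, so the observer can compute the data that each member of $Q$ would submit. If $Q$ becomes empty, the history is inadmissible and the output may be defined arbitrarily.

*Maxima.* Inspect $Q$ in decreasing order of the data until an active sensor is found. Its value is the maximum. An epoch needs at most $M$ successes, so (14) allows $\mu=Me^\eta$. Taking $\eta=1/L$ in (19) completes the proof of Theorem 2.

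*Merges of breadth at most $M$.* Choose at most $M$ members of $Q$ whose data have the same merge as the data of all of $Q$, and inspect them. If all are active, this merge is the consensus value. Otherwise update $Q$ and repeat.

Each attempt succeeds with conditional probability at least $e^{-M\eta}$, so we may take $\mu=Me^{M\eta}$. With $\eta=1/(ML)$, (19) gives the lower bound in Theorem 3(a). The upper bound is that of Theorem 2, since $M$ parallel maxima form a merge of breadth at most $M$.

*$B$-bit merges.* We use the following theorem of Alweiss, Huang and Sellke [15], which sharpens Gilmer's theorem [16]:

> In every finite union-closed family of finite sets that contains a nonempty set, some element belongs to at least a fraction $(3-\sqrt5)/2>0.38$ of the sets.

Write $y\preceq z$ when $y\vee z=z$. Let $P\subseteq Q$ be the set of sensors found active in the current epoch. Among $\emptyset$ and the sets $\{i\in Q:y_{i,t}\preceq z\}$, with $z$ in the domain of the merge, let $\mathcal F$ be the family of those that contain $P$.

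The family $\mathcal F$ contains $Q$ and has at most $2^B+1$ members. It is closed under intersection, because a nonempty intersection is the set associated with the merge of its own data. The complements in $Q$ therefore form a union-closed family.

While $|\mathcal F|\ge2$, inspect a sensor that lies outside at least a fraction $0.38$ of the members of $\mathcal F$. A success multiplies $|\mathcal F|$ by at most $0.62$. A failure removes that sensor from $Q$ and does not increase $|\mathcal F|$.

The procedure stops with $\mathcal F=\{Q\}$. If $Q\neq\emptyset$, then $P\ne\emptyset$, and the data of every member of $Q$ lie below $\bigvee_{i\in P}y_{i,t}$. This merge is therefore the consensus value.

There are at most $\ln(2^B+1)/\ln(1/0.62)\le3B$ successes. Apply (19) with $M=B$, $\eta=1/L$ and $\mu=3Be^\eta$. This proves the lower bound in Theorem 3(b). $\square$

### D. Proof of the upper bound in Theorem 3(b)

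Use $r,b,K$ from Sec. IV-A with $M=B$. Split the bits of each block into three parts of $N=\lfloor bB/3\rfloor$ bits, and define $N_0,N_1,n_\ell$ from this $N$.

For a threshold $q>0$, replace the result $Z$ of a run by $Y=\mathbf 1\{Z>q\}$. This is a minimum of local bits, and in epoch $t$ its mean is $\phi_t=e^{-qS_t}$.

*A suitable threshold.* Suppose that $qS_s\in[1/8,8]$ throughout the window. Define $V_j$ and $P^\pm_{jk}$ from $Y$ in place of $Z$, and put

$$\hat\phi_t=\sum_ja_jV_j+\sum_{j<k\le K}c_{jk}(P^+_{jk}-P^-_{jk}).$$

Since $|\phi_s-\phi_{s'}|=O(\rho|s-s'|)$, the bias is bounded as in Step 1. The first sum has variance $O(1/(KN_0))$.

For a repeated draw, the nonzero changes of $Y$ alternate in sign. A change on the pair $e$ has probability at most $q|D_e|=O(p_\ell)$. Hence $\mathbb E(\sum_ec_e\sigma_e)^2=O(p_\ell\sum_ec_e^2)$, and summing as in Step 4 gives

$$\mathbb E(\hat\phi_t-\phi_t)^2=O(\rho L^2/B).$$

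Clip $\hat\phi_t$ to $[e^{-8},e^{-1/8}]$ and output $\hat\theta_t=q/\ln(1/\hat\phi_t)$. The function $1/\ln(1/x)$ is Lipschitz on that interval, so the relative mean square error has the same order.

*Finding the threshold.* Group the blocks into frames of $K+1$ blocks. By (1), the size changes by a factor $1+O(1/L)$ over two frames.

Frame $w$ has a threshold $q_w$, with $q_1=1$. One part of its bits runs new draws with this threshold. If the mean of these bits exceeds $1/e$, set $q_{w+1}=2q_w$. Otherwise set $q_{w+1}=q_w/2$.

The other two parts alternately host copies of the estimator above. Copy $w$ uses new draws and the threshold $q_w$ during frames $w$ and $w+1$, and supplies the estimates during frame $w+1$. It follows the steady-state schedule, omitting the runs that precede frame $w$. Those runs do not enter its estimates.

Let $z_w=\log_2(q_wS)$, where $S$ is the size at the start of frame $w$. If $|z_w|\ge1$, Hoeffding's inequality shows that the threshold moves in the correct direction except with probability

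$$\delta=\exp(-\Omega(NK))=\exp\big(-\Omega(B/(\rho L))\big)=o(\rho/B).$$

A correct move reduces $|z_w|$ by at least $1/2$, and any move increases it by at most $3/2$. Thus $\Phi_w=4^{|z_w|}\mathbf 1\{|z_w|>5/2\}$ satisfies

$$\mathbb E\Phi_{w+1}\le(1/2+8\delta)\,\mathbb E\Phi_w+256\,\delta.$$

Since $\Phi_1\le n^2$, we get $\limsup_w\mathbb E\Phi_w=O(\delta)$, uniformly over the histories of size at most $n$.

The draws of copy $w$ are independent of $q_w$. If $|z_w|\le5/2$, its threshold is suitable in the sense above. Otherwise $0\le S_t\hat\theta_t\le8q_wS_t$, so its squared relative error is $O(\Phi_w)$. Hence $J=O(\rho L^2/B)$. $\square$

### E. Proof of Proposition 4

We use a reduction from the gap-Hamming problem, as Kuhn and Oshman [17] did for static directed networks. Two players hold $X,Y\subseteq\{1,\dots,n\}$. Deciding whether $|X\triangle Y|\le n/2-\sqrt n$ or $|X\triangle Y|\ge n/2+\sqrt n$, with error at most $1/3$, requires $\Omega(n)$ bits of communication, even with shared randomness [18].

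Take $n=\lceil CB/\rho\rceil$ for a large constant $C$. The network has two hubs, $n$ permanent sensors and $n$ item sensors. Every sensor hears both hubs, and only the hubs hear other sensors. Until a late epoch $t_0$, both hubs hear everyone.

After $t_0$, process the items in order, $\lfloor\rho n\rfloor$ per epoch. Item $i$ remains audible to the first hub if and only if $i\in X$, and to the second if and only if $i\in Y$. If neither holds, it leaves.

This history is admissible, and its graphs have diameter at most two. Within $3/\rho$ epochs the size becomes $n+2+|X\cup Y|$.

The execution up to $t_0$ does not depend on the inputs. Afterwards, each player can simulate one hub and the non-hub sensors it hears, provided the players exchange the hubs' broadcasts. They also exchange $|X|$ and $|Y|$. The total is $6B/\rho+O(\log n)$ bits.

If $J\le c/n$ for a small constant $c$, Markov's inequality shows that a hub's estimate gives the final size within $\sqrt n/4$ with probability at least $2/3$. Since $|X\triangle Y|=2|X\cup Y|-|X|-|Y|$, this solves the gap-Hamming problem. For large $C$ that is a contradiction, so $J>c/n=\Omega(\rho/B)$. $\square$

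## REFERENCES

[1] D. Varagnolo, G. Pillonetto, and L. Schenato. Distributed statistical estimation of the number of nodes in sensor networks. *IEEE Conference on Decision and Control*, 2010.

[2] D. Varagnolo, G. Pillonetto, and L. Schenato. Distributed cardinality estimation in anonymous networks. *IEEE Transactions on Automatic Control*, 59(3), 2014.

[3] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55(3), 1997.

[4] H. Terelius, D. Varagnolo, and K. H. Johansson. Distributed size estimation of dynamic anonymous networks. *IEEE Conference on Decision and Control*, 2012.

[5] D. Deplano, M. Franceschelli, and A. Giua. Dynamic max-consensus and size estimation of anonymous multi-agent networks. arXiv:2009.03858.

[6] R. Lucchese, D. Varagnolo, J.-C. Delvenne, and J. Hendrickx. Network cardinality estimation using max consensus: the case of Bernoulli trials. *IEEE Conference on Decision and Control*, 2015.

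[7] D. Doty and M. Eftekhari. Dynamic size counting in population protocols. arXiv:2202.12864.

[8] H. D. Patterson. Sampling on successive occasions with partial replacement of units. *Journal of the Royal Statistical Society B*, 12(2), 1950.

[9] A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[10] D. P. Woodruff and S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. *IEEE Symposium on Foundations of Computer Science*, 2021. arXiv:2011.07471.

[11] P. Barooah and J. P. Hespanha. Estimation on graphs from relative measurements. *IEEE Control Systems Magazine*, 27(4), 2007.

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] S. Nath, P. B. Gibbons, S. Seshan, and Z. R. Anderson. Synopsis diffusion for robust aggregation in sensor networks. *ACM SenSys*, 2004.

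[14] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[15] R. Alweiss, B. Huang, and M. Sellke. Improved lower bound for Frankl's union-closed sets conjecture. *Electronic Journal of Combinatorics*, 31(3), 2024. arXiv:2211.11731.

[16] J. Gilmer. A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055.

[17] F. Kuhn and R. Oshman. The complexity of data aggregation in directed networks. *International Symposium on Distributed Computing*, 2011.

[18] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing*, 41(5), 2012.
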